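# Output-sensitive exact $k$-means iterations on random data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A late iteration of Lloyd's algorithm usually reassigns few points, and an ideal implementation would pay only for those. Let $N$ points be drawn independently from a density that is bounded above and below on a convex polytope in fixed dimension $d$. We give an algorithm that, with high probability over the data, reproduces Lloyd's iterations exactly from every set of $k$ distinct initial centroids in the polytope. It uses $\tilde O(N)$ memory, and its amortized time per iteration is
$$\tilde O\Big(R+\min\big\{F,\;k^2,\;k^{2/(d+1)}N^{(d-1)/(d+1)}\big\}\Big).$$
Here $R$ is the number of points that change cluster and $F$ is the size of the triangulated Voronoi diagram of the centroids. Nothing is assumed about the expansion constant or separation of the centroids, or about the shapes of their cells. When the diagram has linear size, the bound is $\tilde O(k+R)$, which up to logarithms is the time needed to list the new centroids and the changed assignments.

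## 1 Introduction

Lloyd's algorithm clusters a dataset $S$ of $N$ points by alternating two steps:

1. Give each point to its *owner*, the nearest of the $k$ centroids.
2. Move each centroid to the mean of the points it owns.

Done directly, an iteration costs $O(kN)$ even if only one point changes owner. Much work on exact acceleration tries to avoid this waste by recognizing points whose owner cannot have changed (Elkan, 2003; Hamerly, 2010; Ding et al., 2015).

Curtin (2016) combines such tests with trees on the points and on the centroids. He obtains an $O(N+k\log k)$ bound per iteration, under assumptions on the expansion constants of the centroids and the balance of the tree. That bound gives no credit for settling a group of points at once, or for dropping groups whose owners cannot change, and his paper leaves such an analysis as future work. The underlying question is whether an exact iteration can be charged to what it *changes*.

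We show that it can, for independent samples from a density bounded above and below on a convex polytope in fixed dimension. Let $R_t$ be the number of points that change owner in iteration $t$, with $R_0=N$. Let $F_t$ be the least total number of simplices into which the Voronoi cells of that iteration, clipped to the polytope, can be cut. Put
$$G_t=\min\big\{F_t,\;k^2,\;k^{2/(d+1)}N^{(d-1)/(d+1)}\big\}.$$
With high probability over the data, our algorithm performs the first $T$ iterations exactly in time $\tilde O\big(\sum_{t<T}(R_t+G_t)\big)$.

| Algorithm | Time per iteration | Assumptions |
|---|---|---|
| naive, blacklist, Elkan, Hamerly, Yinyang | $O(kN)$ | none |
| exact nearest neighbor structures | $(kN)^{1-1/(\lceil d/2\rceil+1)+\epsilon}+\tilde O(N)$ | none |
| simplex range searching | $\tilde O(F_tN^{1-1/d})$ | triangulated diagram given |
| dual-tree | $O(N+k\log k)$ | on centroids and tree |
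| **this paper** | $\tilde O(R_t+G_t)$, amortized | random data as above |

*Table 1. Bounds for exact Lloyd iterations in fixed dimension.*

In this data model the result has three main features.

- **Output sensitivity.** The overhead beyond the reassignments is always $\tilde O(k^2)$. Elkan's and Hamerly's algorithms already spend $k^2$ on distances between centroids. The overhead is $\tilde O(k)$ when the cells have bounded aspect ratio, and is polynomially smaller than $N$ whenever $k\le N^{1-\epsilon}$.
- **Arbitrary centroid geometry.** One event about the data covers every $k$, every initialization and every iteration. Cells may be arbitrarily thin, and clusters may be empty.
- **Reuse that adapts to the run.** The algorithm caches the answers to geometric range queries. Its analysis shows that Lloyd's algorithm cannot keep requesting new ranges without reassigning points.

The algorithm is new; we do not claim these bounds for the dual-tree algorithm. Its constants and powers of $\log N$ depend on $d$ and are large, and we report no experiments.

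Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes four pruning strategies, which Section 5 assembles into an algorithm. Section 6 states the guarantees and Section 7 concludes. Full proofs are in the appendix.

## 2 Scaling below one pass per iteration

The blacklist algorithm (Pelleg and Moore, 1999) assigns whole $kd$-tree nodes to a centroid. Kanungo et al. (2002) analyze this approach for separated clusters, with a bound that retains a term linear in $N$. Hamerly and Drake (2015) use heaps to avoid inspecting every point, but give no bound in terms of $R_t$. Elkin and Kurlin (2022) identify gaps in earlier cover tree analyses and give revised bounds, again at least linear in the number of query points. Nothing below uses cover trees.

Computational geometry supplies the second and third rows of Table 1 (Agarwal and Matoušek, 1993; Matoušek, 1992a). It also handles very low dimensions. In the plane, one can keep each cluster in a dynamic convex hull (Overmars and van Leeuwen, 1981) and test it against the edges of its new cell. This gives $\tilde O(k+R_t)$ for arbitrary data, and Chan's (2010) structure permits a similar approach for $d=3$. For $d\ge4$, the standard halfspace reporting structures of near-linear size take about $n^{1-1/\lfloor d/2\rfloor}$ time on $n$ points, even when nothing is reported (Matoušek, 1992b). We know of no earlier bound like ours in these dimensions.

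Several ingredients are classical. The regions used inside a cell are those of Macbeath (1952), whose connection with random points is due to Bárány and Larman (1988). Arya, da Fonseca and Mount (2017) and Abdelkader and Mount (2018) use hierarchies of them for approximate queries on a fixed convex body. Lemma 11 is a form of the engulfing property of sections of convex functions (Caffarelli and Gutiérrez, 1996). Refinement through random samples follows Clarkson and Shor (1989). Our main addition is a bound on how these objects change along a run of Lloyd's algorithm (Lemmas 9, 12 and 13).

## 3 Cells, samples and regions

Fix $d\ge2$, a convex polytope $\Omega\subset\mathbb R^d$ of volume 1, and $\Lambda\ge1$. The points of $S$ are drawn independently from a density on $\Omega$ with values in $[1/\Lambda,\Lambda]$. The algorithm knows $d,\Omega,\Lambda$, and all constants may depend on them. We take $N$ sufficiently large and use the real RAM model.

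Set $L=\lceil\log_2N\rceil$ and $\eta=1/(10L)$. We write $x\lesssim y$ or $x=\tilde O(y)$ for $x\le L^{O(1)}y$, and $x\approx y$ when this holds in both directions. Volume is $|\cdot|$ and the unit ball is $\mathbb B$. A *symmetric body* is a convex body $E=-E$.

The initial centroids are $k\le N$ distinct points of $\Omega$ and may depend on $S$. Ties go to the smaller index, and an empty cluster keeps its centroid. The sets owned by the centroids are disjoint and convex, and each contains its updated centroid. The centroids therefore remain distinct points of $\Omega$.

Let $V_j^t\subseteq\Omega$ be the closed Voronoi cell of centroid $c_j^t$ in iteration $t$. We omit $t$ when it is clear. The *excess* of $j$ is the convex function
$$e_j(x)=\|x-c_j\|^2-\min_i\|x-c_i\|^2 .$$
Its zero set in $\Omega$ is $V_j$, and every difference $e_i-e_j$ is affine. For a point $y$ of a convex body $V$, put
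$$D(y)=\{w: y+w\in V\text{ and }y-w\in V\}.$$
The set $y+D(y)$ is the *Macbeath region* of $y$. We write $D_t(y)$ when $V$ is the cell of the owner of $y$ in iteration $t$.

Call $S$ *typical* if the following hold for a suitable constant $\gamma\ge1$.

- **(S1)** For every $n\le N$ and every convex $K\subseteq\Omega$, the number of the first $n$ points that lie in $K$ is between $n|K|/\gamma-\gamma L$ and $\gamma(n|K|+L)$.
- **(S2)** For every $k\le N$ and any two $k$-tuples of centroids, the set $U\subseteq\Omega$ on which the owners differ satisfies $N|U|\le\gamma(\#(S\cap U)+kL^2)$.

Lemma 2 shows that $S$ is typical with probability at least $1-N^{-2}$. Define
$$\sigma=\lceil4\gamma^2L(8/\eta)^d\rceil,\qquad m=\lceil\gamma((2/\eta)^d\sigma+L)\rceil .$$
The *sample* $X_a$ consists of the first $n_a=\min(N,2^am)$ points. Let $A\le L$ be the first level with $X_A=S$. Put $v_a=\sigma/n_a$ for $0\le a\le A$, and $v_{-1}=1$. Then $v_a\ge1/N$ and $v_{a-1}\approx v_a$.

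We also need dilation factors, defined from level $A$ downward:
$$\lambda_A=1,\qquad \mu_a=\frac{\lambda_a+2}{(1-\eta)^3},\qquad \lambda_{a-1}=(1+\eta)\mu_a+1 .$$
All are at most $\lambda:=\lambda_{-1}=O(L)$, and $\mu_a\ge3$.

The *root region*, at level $-1$, is $\Omega+\lambda(\Omega-\Omega)$. A *region* at level $a\ge0$ is a convex polytope with $\lesssim1$ facets and volume $\approx v_a$. It is contained in a region at level $a-1$, its *parent*.

## 4 Pruning strategies

Each point keeps its old owner and a working label, initially equal to the old owner. When $j$ *claims* a point, the label becomes $j$ if $c_j$ is nearer than the centroid named by the label, with ties broken by index. In iteration 0 the labels start undefined and lose to every claim. A correct label is never overwritten.

An iteration makes the labels correct on $X_0,X_1,\dots,X_A$ in turn. Each sample tells the centroids where to make claims in the next.

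**Strategy one.** A small cell is located through the sublevel sets of its excess, which we call *sections*. The $m$ sample points of least excess determine a section of volume $\approx v_a$ up to a dilation. Only $\tilde O(1)$ points of the next sample lie in that dilation.

**Strategy two.** Once a cell holds many sample points, only its boundary is followed. The sample reveals the Macbeath regions of volume about $v_a$. If the sample points near the center of such a region kept their owner, convexity shows that all points near its center did. Otherwise a constant fraction of the region changed owner, which pays for a scan.

**Strategy three.** If the boundaries are too intricate, we ask for each pair $(i,j)$ which points $j$ takes from the old cell of $i$. This is Strategy one with a smaller domain.

**Strategy four.** The points of a region are read from cached *tiles*. A *grid* is a list of linear forms
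$$\varphi_i(x)=2^{\nu_i}x_i+\sum_{l<i}b_{il}\varphi_l(x),\qquad \nu_i,b_{il}\in\mathbb Z,\quad 1\le i\le d .$$
Its tiles are the sets $\{z_i\le\varphi_i<z_i+1\text{ for all }i\}$ with $z\in\mathbb Z^d$. Tiles approximate every convex shape, yet few tiles resemble any one shape (Lemma 4).

For a region $Z$ at level $a\ge0$, choose a grid whose tiles $Q$ satisfy $Q-Q\subseteq\eta(Z-Z)$ and $|Q|\approx v_a$. The *tiles of $Z$* are those that meet $Z+(L-a)\eta(Z-Z)$. Each lies in
$$Z+(L-a+1)\eta(Z-Z)\subseteq Z+(Z-Z). \tag{1}$$
Thus there are $\lesssim1$ of them. For $a\ge1$, the left side of (1) is covered by the tiles of the parent.

A dictionary stores $S\cap Q$ in index order. When a region is created, each of its missing tiles is filled by filtering the parent's lists, or $S$ if the parent is the root. By (S1) this costs $\lesssim N|Q|$. Afterwards, reading $X_{a+1}\cap Z$ from the fronts of the lists costs $\lesssim1$. A *full scan* of $S\cap Z$ costs $\lesssim Nv_a$.

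## 5 The output-sensitive $k$-means algorithm

Two subroutines act on a region $Z$ at level $a-1$, after the labels on $X_a$ have become correct. At that point every old or new excess can be evaluated on a point of $X_a$ in constant time. So can membership in an old cell.

**Shrink$(Z,K,e)$**

1. Let $h$ be the $m$-th smallest value of $e$ on $X_a\cap K\cap Z$.
2. If $h=0$, return *large*.
3. Let $P$ be the convex hull of those points of $X_a\cap K\cap Z$ with $e\le h$.
4. Return the region $Z\cap\big(P+d(1+2\lambda)(P-P)\big)$.

**Refine$(Z,j)$**

Let $P$ be the convex hull of the points of $X_a\cap Z$ labelled $j$. For each such point $p$, put $E=\{w:p\pm w\in P\}$. *Accept* $p$ if $|E|\ge4^{-d}v_a$ and $p+\mu_aE\subseteq Z$. For each accepted $p$:

1. If a point of $X_a\cap(p+E/2)$ did not have old owner $j$, then $j$ claims all of $S\cap Z$. This is done at most once per call.
2. If $|E|\le2^dv_a$ and $p$ is not yet a *seed* at this level, make it one and give $j$ the new region $p+\mu_aE$.

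There are two ways to compute the assignments.

**ByCells.** Give every centroid the root region. For $a=0,\dots,A$:

1. Each centroid claims the points of $X_a$ in its regions. Stop if $a=A$.
2. Each unmarked $j$ calls Shrink$(Z,\Omega,e_j)$ on its single region. If the result is *large*, mark $j$. Otherwise the result replaces $Z$.
3. Each marked $j$ calls Refine on all its regions, and the new regions replace them.

**ByPairs.** Set $Z_i$ to the root region for every $i$. For $a=0,\dots,A$:

1. For each unsplit $i$, all centroids claim $X_a\cap Z_i$. For each live pair $(i,j)$, centroid $j$ claims $X_a\cap Z_{ij}$. Stop if $a=A$.
2. For each unsplit $i$, call Shrink$(Z_i,\Omega,e_i^{t-1})$. If the result is *large*, split $i$ into live pairs $(i,j)$, $j\ne i$, with $Z_{ij}=Z_i$. Otherwise the result replaces $Z_i$.
3. For each live pair, call Shrink$(Z_{ij},V_i^{t-1},e_j^t)$. If the result is *large*, then $j$ claims all of $S\cap Z_{ij}$ and the pair retires. Otherwise the result replaces $Z_{ij}$.

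**Algorithm 1 (iteration $t$).**

1. Run ByCells. If $t\ge1$ and it creates more than $k^2$ regions, interrupt it and run ByPairs.
2. Update the stored owners, cluster sums and cluster sizes for the points whose labels changed. Compute the new centroids.
3. If the sum of $R_s+k$ over the iterations $s$ since the cache was last emptied has reached $N$, empty the cache.

The iterations between two emptyings form an *epoch*.

## 6 Theoretical results

All three theorems assume the model of Section 3 and a typical dataset. With probability at least $1-N^{-2}$, they therefore hold simultaneously for all $k\le N$, all distinct initial centroids in $\Omega$, and all $T$.

**Theorem 1.** *On a typical dataset, Algorithm 1 produces exactly the assignments and centroids of Lloyd's algorithm.*

The proof is in Section A.3. The main result is the runtime bound.

**Theorem 2.** *On a typical dataset, the first $T$ iterations take time*
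$$\tilde O\Big(\sum_{t<T}\Big(R_t+\min\big\{F_t,\;k^2,\;k^{2/(d+1)}N^{(d-1)/(d+1)}\big\}\Big)\Big).$$
*No single iteration takes more than $\tilde O(N)$ time.*

The proof, in Section A.4, bounds three costs. There are $\tilde O(G_t)$ regions to process in an iteration $t\ge1$. The full scans cost $\tilde O(R_t+k)$. Finally, all the tiles filled during an epoch have total volume $\tilde O(1)$.

The last bound is where the centroid update matters. A cluster that is not tiny and changes little has its centroid well inside its cell. A section largely covered by such cells is essentially one of them thickened by a Euclidean ball. New shapes of sections can therefore be charged to changes in the cells.

If every cell has diameter at most a constant $\alpha$ times the distance $\delta_i$ from its centroid to the nearest other centroid, then $F_t=O(k)$. Indeed, touching cells satisfy $\max(\delta_i,\delta_j)\le\|c_i-c_j\|\le2\alpha\min(\delta_i,\delta_j)$, so by packing each cell has $O(1)$ neighbors. Such an iteration contributes $\tilde O(k+R_t)$ to Theorem 2, whatever happens in the other iterations.

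**Theorem 3.** *On a typical dataset, Algorithm 1 uses $\tilde O(N)$ memory.*

## 7 Conclusion and future directions

For samples from a density bounded above and below on a convex polytope in fixed dimension, the pass over the data can be removed from exact Lloyd iterations. What remains is the cost of the reassignments and an overhead of $\tilde O(\min\{F_t,k^2\})$.

We have not shown that the overhead is always $\tilde O(k)$. For $d\ge3$ a Voronoi diagram can have quadratically many facets, and such a bound would have to avoid examining most of them. A second direction is to allow densities with tails, or data on a curved manifold. Our certificates use both the lower bound on the density and the convexity of the cells.

## A Supplementary material

### A.1 Convexity and sampling

By John's theorem, every convex body $K$ has an ellipsoid $z+E$ with $z+E\subseteq K\subseteq z+dE$. In particular, $|K+\beta(K-K)|=O(\beta^d|K|)$ for $\beta\ge1$. We also use repeatedly that if $x$ is not interior to a convex set and $E$ is a symmetric body, then a halfspace through $x$ cuts off half of $x+E$ and misses the interior of that set.

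**Lemma 1.** *Let $V$ and $K$ be convex bodies, with $D(\cdot)$ taken in $V$.*

*(a) If $y'\in y+\tau D(y)$ and $0\le\tau\le1$, then $(1-\tau)D(y)\subseteq D(y')\subseteq(1+\tau)D(y)$.*

*(b) If $E$ is a symmetric body, $y+E\subseteq K$ and $|K|\le\beta|E|$, then $K\subseteq y+2^{d+1}\beta E$.*

*(c) If $|V|\ge(2/\eta)^dv$ and $y'\in V$ has $|D(y')|\le v$, then some $y\in V$ satisfies $|D(y)|=v$, $y'\in y+D(y)$ and $(1-\eta)D(y')\subseteq D(y)$.*

*Proof.* (a) Write $y'=y+\tau w_0$ with $w_0\in D(y)$. For $w\in D(y)$ and $w'\in D(y')$, the following are convex combinations of points of $V$:
$$y'\pm(1-\tau)w=\tau(y+w_0)+(1-\tau)(y\pm w),\qquad y\pm\frac{w'}{1+\tau}=\frac{(y'\pm w')+\tau(y-w_0)}{1+\tau}.$$

(b) Suppose $y+\tau w\in K$ with $w\in\partial E$. For integers $0\le i\le\tau/2$, the sets $y+iw+E/2$ lie in $K$ and have disjoint interiors. Hence $|K|\ge\tau2^{-d-1}|E|$.

(c) By Fubini's theorem the average of $|D(\cdot)|$ over $V$ is $2^{-d}|V|$, so some $z$ has $|D(z)|\ge\eta^{-d}v$. For $y_\tau=(1-\tau)y'+\tau z$ we have $D(y_\tau)\supseteq(1-\tau)D(y')+\tau D(z)$. By continuity, $|D(y_\tau)|=v$ for some $\tau\in[0,\eta]$. Take $y=y_\tau$, and note that $2y-y'=y_{2\tau}\in V$. ∎

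**Lemma 2.** *For a sufficiently large constant $\gamma$, the dataset is typical with probability at least $1-N^{-2}$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $D$ and $n$ samples, it implies that with probability $1-\delta$, the actual and expected counts of every set are each at most twice the other plus $O(D\log(2n)+\log(1/\delta))$.

Applying this to ellipsoids and using John's theorem gives (S1). A convex set without interior is enclosed in ellipsoids of arbitrarily small volume.

Membership in a set $U$ of (S2) is determined by the signs of $O(k^2)$ quadratic polynomials in $2kd$ parameters. These sets therefore have VC dimension $O(k\log(2k))$ (Goldberg and Jerrum, 1995). Take $\delta=N^{-4}$ and a union bound over $n$ and $k$. ∎

From now on $S$ is typical. By (S1) and the choice of $\sigma$ and $m$, a convex set $K\subseteq\Omega$ has these properties.

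- If $|K|\ge\frac12(\eta/8)^dv_a$, its interior contains a point of $X_a$.
- If it contains at least $m$ points of $X_a$, then $|K|\ge(2/\eta)^dv_a$. If it contains fewer, then $|K|\lesssim v_a$.
- If $|K|\lesssim v_a$, it contains $\lesssim1$ points of $X_a$ and $\lesssim Nv_a$ points of $S$.

**Lemma 3.** *Let $E$ be a symmetric body with $y+E\subseteq\Omega$ and $|E|\ge8^{-d}v_a$. The convex hull of the points of $X_a$ interior to $y+E$ contains $y+(1-\eta)E$.*

*Proof.* If the hull misses $x\in y+(1-\eta)E$, then it misses a closed halfspace through $x$. That halfspace contains half of $x+\eta E\subseteq y+E$. By the first property above, this half has a sample point in its interior, a contradiction. ∎

### A.2 Choosing and counting tiles

**Lemma 4.** *(a) Let $E$ be a symmetric polytope with $\lesssim1$ vertices, diameter $\lesssim1$ and volume $\gtrsim1/N$. In time $\lesssim1$ one can find a grid whose tiles satisfy $Q-Q\subseteq E$ and $|Q|=\Theta(|E|)$.*

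*(b) For $\beta\ge1$, a convex body $K$ contains at most $(2\beta)^{O(1)}$ tiles of volume at least $|K|/\beta$, counting over all grids.*

*Proof.* (a) Let the columns of $M$ be $d$ vertices of $E$ with the largest absolute determinant. Then $d^{-1/2}M\mathbb B\subseteq E\subseteq d^{1/2}M\mathbb B$. By completing squares, write $M\mathbb B=\{\sum_i\psi_i^2\le1\}$, where $\psi_i$ involves only $x_1,\dots,x_i$ and has a positive coefficient on $x_i$.

Suppose $\varphi_1,\dots,\varphi_{i-1}$ have been chosen. Scale $\psi_i$ by a factor in $[1,2)$ so that it equals $2^{\nu_i}x_i+\sum_{l<i}\beta_{il}\varphi_l$ with $\nu_i$ an integer. Round each $\beta_{il}$ to the nearest integer to obtain $\varphi_i$.

The triangular change of basis between $\psi$ and $\varphi$, and its inverse, have entries $O(1)$. Multiplying all the $\varphi_i$ by a constant power of two gives the required grid. All integers involved have $O(L)$ bits, so rounding can be done by binary search.

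(b) By Lemma 1(b), $K$ lies in an $O(\beta)$-dilation of each such tile. Thus every form of its grid varies by $O(\beta)$ on $K$. The triangular change of basis between any two of the grids therefore has entries $O(\beta)$. This leaves $O(\log(2\beta))$ choices for each $\nu_i$.

Fix $\varphi_1,\dots,\varphi_{i-1}$ and $\nu_i$. Two possible forms $\varphi_i$ differ by an integer combination of the earlier forms. This difference varies by $O(\beta)$ on the tile in $K$ belonging to either grid, so its coefficients are $O(\beta)$. There are thus $(2\beta)^{O(1)}$ grids, and each contributes at most $\beta$ tiles. ∎

All polytopes in the algorithm have $\lesssim1$ vertices and facets. In fixed dimension their hulls, intersections, Minkowski sums, volumes and tiles can be computed in time $\lesssim1$.

### A.3 Correctness proof

**Lemma 5.** *Consider a call Shrink$(Z,K,e)$ at level $a$. Suppose a sublevel set $B'$ of $e$ on $K$ contains at least $m$ points of $X_a$, and $Z\supseteq B'+\lambda(B'-B')$.*

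*If the call returns* large, *then $\{x\in K:e(x)=0\}$ contains at least $m$ points of $X_a$. Otherwise, $B=\{x\in K:e(x)\le h\}$ contains at least $m$ such points and $|B|\approx v_a$. The returned region then contains $B+\lambda(B-B)$ and has volume $\approx v_a$.*

*Proof.* The hypothesis makes $h$ the $m$-th smallest value on all of $X_a\cap K$, and gives $B\subseteq B'$. This settles the case $h=0$.

Let $h>0$. Where an excess is positive, it is piecewise affine with nonzero gradient, so $\{e=h\}$ has volume zero. The convex set $\{x\in K:e(x)<h\}$ has fewer than $m$ sample points. Hence $(2/\eta)^dv_a\le|B|\lesssim v_a$.

Let $z+E$ be a John ellipsoid of $B$. Lemma 3 gives $z+E/2\subseteq P$, so $E\subseteq P-P$. Therefore
$$B+\lambda(B-B)\subseteq z+d(1+2\lambda)E\subseteq P+d(1+2\lambda)(P-P).$$
The left side also lies in $Z$. The right side has volume $\lesssim|B|$, because $P\subseteq B$. ∎

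The hypothesis holds at the root with $B'=\Omega$. It holds for a newly split pair with $B'=V_i^{t-1}$. Since the samples are nested, the lemma passes it on to every later call.

**Lemma 6.** *If Refine$(Z,j)$ accepts $p$, then $(1-\eta)D(p)\subseteq E\subseteq D(p)$, with $D$ taken in $V_j$.*

*Proof.* The second inclusion follows from $P\subseteq V_j$. Put $E'=D(p)\cap3E$. Then $E'\supseteq E$ and $p+E'\subseteq V_j\cap Z$, so Lemma 3 gives $(1-\eta)E'\subseteq E$. Since $(1-\eta)^{-1}<3$ and $D(p)$ is convex, $D(p)$ cannot extend beyond $(1-\eta)^{-1}E$. ∎

*Proof of Theorem 1.* Consider ByCells. After level $a$, let $\theta_j=v_a$ if $j$ is marked and $\theta_j=\infty$ otherwise. With $D$ taken in $V_j$, we maintain two invariants.

- **(I1)** If $y\in V_j$ and $|D(y)|\le\theta_j$, then $y+\lambda_aD(y)$ lies in a region of $j$.
- **(I2)** Every data point $y\in V_j$ with $|D(y)|>\theta_j$ has label $j$.

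Both hold at level $-1$. If they hold at level $a-1$, then every point of $X_a$ either has the correct label already or is claimed by its owner in step 1. So the labels on $X_a$ are correct when the subroutines are called.

For unmarked $j$, Lemma 5 preserves the invariants, since $V_j\subseteq B$ and $D(y)\subseteq B-B$.

Let $j$ be marked, so that $|V_j|\ge(2/\eta)^dv_a$. Take any $y$ with $v_a\le|D(y)|\le\theta_j$, using the value of $\theta_j$ from level $a-1$. Let $Z$ be the region supplied by (I1). There is a sample point $p\in y+\eta D(y)$, and Lemma 1(a) gives
$$(1-\eta)D(y)\subseteq D(p)\subseteq(1+\eta)D(y).$$
It follows that $p+\mu_aD(p)\subseteq y+\lambda_{a-1}D(y)\subseteq Z$. Lemma 3 then gives $(1-\eta)D(p)\subseteq E\subseteq D(p)$, so $p$ is accepted.

For (I2), suppose this $y$ is a data point. If $Z$ is scanned, then $j$ claims $y$. Otherwise all sample points in $p+E/2$ had old owner $j$, and Lemma 3 gives $p+(1-\eta)E/2\subseteq V_j^{t-1}$. The point $y\in p+\eta(1-\eta)^{-2}E$ is interior to this set. Its label was therefore $j$ from the start.

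For (I1), let $|D(y')|\le v_a$. Choose $y$ by Lemma 1(c) with $v=v_a$, and $p$ as above. Then $|E|\le2^dv_a$, so $p$ is a seed. Whichever call created its region $p+\mu_aE$, Lemma 6 gives $D(y)\subseteq(1-\eta)^{-2}E$. Hence
$$y'+\lambda_aD(y')\subseteq p+\Big(\eta+1+\frac{\lambda_a}{1-\eta}\Big)D(y)\subseteq p+\mu_aE .$$
This completes the induction. After the claims at level $A$, all labels are correct.

Now consider ByPairs, and let $x\in X_a$ have old owner $i$ and new owner $j$. If $i=j$, its label is always correct. Otherwise $x\in V_i^{t-1}\cap V_j^t$. By induction on $a$ and Lemma 5, this set lies in $Z_i$ while $i$ is unsplit, and in $Z_{ij}$ while the pair is live. If the pair has retired, $j$ has already claimed $x$. In every case the label is correct after step 1.

Claims left by an interrupted run of ByCells do no harm, since they never replace a correct label. ∎

### A.4 Runtime bound proof

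Let $\Delta_t$ be the volume of the set whose owner changes in iteration $t$, with $\Delta_0=1$. By (S2),
$$N\Delta_t\lesssim R_t+k. \tag{2}$$

**Lemma 7.** *ByCells creates $\lesssim\min\{F_t,\;k^{2/(d+1)}N^{(d-1)/(d+1)}\}$ regions.*

*Proof.* Shrink creates at most $k$ regions per level, and $k$ is at most the stated minimum. It remains to count seeds. Put $W(v)=|\{y:|D_t(y)|\le v\}|$.

By Lemma 6, a seed $p$ at level $a$ has $4^{-d}v_a\le|D_t(p)|\le4^dv_a$. For $z\in p+D_t(p)/2$, Lemma 1(a) gives $|D_t(z)|\le6^dv_a$ and $p\in z+D_t(z)$. That set contains $\lesssim1$ points of $X_a$, so each $z$ arises from $\lesssim1$ seeds. The number of seeds is therefore $\lesssim W(6^dv_a)/v_a$.

In any convex body $V$,
$$|\{y:|D(y)|\le v\}|=O\big(|V|^{(d-1)/(d+1)}v^{2/(d+1)}\big)$$
(Bárány and Larman, 1988; see also Bárány, 2007). Summing over the cells by concavity gives $W(v)/v=O(k^{2/(d+1)}N^{(d-1)/(d+1)})$ for $v\ge1/N$.

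For the other bound, let $y$ lie in a simplex $\Sigma$ contained in its cell. Let $\beta_0,\dots,\beta_d$ be its barycentric coordinates, with $\beta_0$ the largest. Changing each $\beta_i$, $i\ge1$, by at most $\beta_i/d$ keeps the point in $\Sigma$. Thus $|D_t(y)|$ is at least a constant times $|\Sigma|\prod_{i\ge1}\beta_i$.

For $\epsilon\le1$, the set $\{\beta\in[0,1]^d:\prod_i\beta_i\le\epsilon\}$ has volume $\epsilon\sum_{i<d}\ln^i(1/\epsilon)/i!$. Each simplex therefore contributes $\lesssim v$ to $W(v)$ when $v\ge1/N$. ∎

**Lemma 8.** *The full scans in iteration $t$ cost $\lesssim N\Delta_t$.*

*Proof.* In ByPairs, Lemma 5 shows that retiring $(i,j)$ costs $\lesssim N|V_i^{t-1}\cap V_j^t|$. Over all $i\ne j$, these volumes sum to $\Delta_t$.

Suppose Refine$(Z,j)$ makes a scan at level $a$ because of a point $x\in p+E/2$. Then $x$ is not interior to the old cell of $j$. So half of $x+E/4$ changes owner, up to a null set. Call this half $Y$. It lies in $p+\frac34D_t(p)$, and the scan costs $\lesssim Nv_a\lesssim N|Y|$.

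For $z\in Y$, Lemmas 1(a) and 6 give $E/4\subseteq D_t(z)\subseteq4E$. Since $z+E/4\subseteq Z$, Lemma 1(b) gives $Z\subseteq z+L^{O(1)}D_t(z)$. This set has volume $\lesssim v_a$, so it contains $\lesssim1$ seeds from level $a-1$. Moreover, $z$ determines $j$, and $j$ has at most one region without a seed at each level. Each $z$ thus lies in $\lesssim1$ of the sets $Y$. ∎

The remaining lemmas bound the cost of the cache. Null sets are ignored. For iterations $s<t$, let $U_{s,t}$ be the set of points $y$ at which the owners differ, or at which one of the following inclusions fails:
$$(1-\eta)D_s(y)\subseteq D_t(y),\qquad(1-\eta)D_t(y)\subseteq D_s(y).$$

**Lemma 9.** $|U_{s,t}|\lesssim\sum_{s<r\le t}\Delta_r$.

*Proof.* Fix $j$ and put $V=V_j^s$ and $V'=V_j^t$, with $D$ taken in $V$. Let $H$ be the set of interior points $y$ of $V$ with $y+(1-\eta)D(y)\not\subseteq V'$. For $y\in H$, the halfspace argument shows that
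$$Y_y=\big(y+(1-\eta/2)D(y)\big)\setminus V'$$
has volume at least $\frac12(\eta/2)^d|D(y)|$.

If $z\in Y_y$, Lemma 1(a) gives $|D(y)|\ge2^{-d}|D(z)|$ and $y\in z+(2/\eta)D(z)$. By Fubini's theorem,
$$|H|\lesssim\int_H\int_{Y_y}\frac{dz\,dy}{|D(y)|}\lesssim\int_{V\setminus V'}\frac{|(2/\eta)D(z)|}{|D(z)|}\,dz\lesssim|V\setminus V'| .$$
A point of $V\setminus H$ has the same owner at both times and satisfies the first inclusion. Exchange $s$ and $t$, and sum over $j$. ∎

Call a cell *centered* if $c_i-\kappa(V_i-c_i)\subseteq V_i$, for the constant $\kappa\in(0,1]$ of the next lemma. This is the only estimate that uses the fact that centroids are means.

**Lemma 10.** *For a sufficiently small constant $\kappa$ and every $t\ge1$, the cells $V_i^t$ that are not centered have total volume $O((R_t+kL)/N)$.*

*Proof.* Let cluster $i$ have $n$ points in iteration $t$, and let $\rho$ points enter or leave it. Suppose $n$ exceeds a large constant times $L$ and $\rho\le n/2$. By (S1), each of $V_i^t$, $V_i^{t-1}$ and their intersection has volume $\Theta(n/N)$.

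Let $\psi$ be affine and nonnegative on $V_i^t$, with maximum 1 there. Lemma 1(b), applied to a John ellipsoid of the intersection, shows that $|\psi|=O(1)$ on $V_i^{t-1}$. Shrinking $V_i^t$ by one half toward a maximizer of $\psi$ gives a set on which $\psi\ge1/2$. By (S1), its interior has $\Theta(n)$ data points.

So $\psi$ sums to $\Theta(n)$ over the new cluster, and its sum over the old cluster differs by $O(\rho)$. If $\rho/n$ is below a small constant, the mean of $\psi$ over the old cluster is at least a constant $\kappa>0$. That mean is $\psi(c_i^t)$. Consequently $\psi(c_i^t-\kappa(x-c_i^t))\ge0$ for every $x\in V_i^t$. As this holds for all such $\psi$, the cell is centered.

A cell that is not centered therefore has $n=O(L+\rho)$, and volume $O((L+\rho)/N)$. The values of $\rho$ sum to $2R_t$. ∎

Let $\mathrm{Bad}_0=\Omega$. For $t\ge1$, let $\mathrm{Bad}_t$ be the union of $U_{t-1,t}$ and the cells $V_i^t$ that are not centered. By (2) and Lemmas 9 and 10,
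$$N|\mathrm{Bad}_t|\lesssim R_t+k. \tag{3}$$

A *section at time $t$* is a convex body $B=\{x\in K:e_j^t(x)\le h\}$, where $0<h\le\operatorname{diam}(\Omega)^2$ and the domain $K$ is $\Omega$ or some $V_i^{t-1}$. Every set $B$ in Lemma 5 is a section, at the current time or the previous one. Call $y\in B$ *deep* if $y-(x-y)/(8d)\in B$ for all $x\in B$.

If a convex function $e$ has minimum $h_0$ on $K$, attained at $x_0$, then for $\beta\ge1$ its sublevel sets in $K$ satisfy
$$\{e-h_0\le\beta g\}\subseteq x_0+\beta\big(\{e-h_0\le g\}-x_0\big). \tag{4}$$

**Lemma 11.** *Consider finitely many sections with the same time and domain, each of volume at most $v$. If one point $y$ is deep in all of them, they all lie in one convex body of volume $O(v)$.*

*Proof.* Subtract from each excess its minimum on the domain. Write the sections as $\{e\le g\}$, and let $\{e'\le g'\}$ have the largest threshold.

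For any other section $B=\{e\le g\}$, the affine function $\psi=e'-e$ is at least $-g'$ on $B$, and $\psi(y)\le g'$. Given $x\in B$, put $x^*=y-(x-y)/(8d)\in B$. Then
$$\psi(x)=\psi(y)+8d\big(\psi(y)-\psi(x^*)\big)\le(16d+1)g' .$$
So $B\subseteq\{e'\le(16d+2)g'\}$. Apply (4). ∎

**Lemma 12.** *For every section $B$ at time $t$, there is a set $Y\subseteq\Omega$, of volume at least a constant times $|B|$, with one of the following properties.*

*(i) $Y\subseteq\mathrm{Bad}_t$, and every point of $Y$ is deep in $B$.*

*(ii) For some $r\ge0$ and every $y\in Y$, the body $y+D_t(y)+r\mathbb B$ has volume $\Theta(|B|)$ and lies in $B+O(1)(B-B)$.*

*Proof.* **The domain is $\Omega$.** Let $z+E$ be a John ellipsoid of $(c_j+B)/2$, and call $z+E/2$ the core. Its volume is $\Theta(|B|)$. Its points are deep, because $B-B\subseteq4dE$. If half of the core lies in $\mathrm{Bad}_t$, then (i) holds.

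Otherwise, let $I$ index the centered cells that meet the core. Their total volume is at least a constant times $|B|$. Put $r=\sqrt h$. For $i\in I$, consider the affine function
$$\psi(x)=\|x-c_j\|^2-\|x-c_i\|^2 .$$
It is at most $e_j$ everywhere and equals $e_j\ge0$ on $V_i$. Some point $(c_j+x)/2$ with $x\in B$ lies in $V_i$, so
$$0\le\psi(c_j)+\psi(x)\le h-\|c_i-c_j\|^2 .$$
Thus $\|c_i-c_j\|\le r$.

For $x\in V_i$, centeredness gives $\psi(c_i-\kappa(x-c_i))\ge0$. Hence $e_j(x)\le(1+1/\kappa)\psi(c_i)\le(1+1/\kappa)h$. By (4), $V_i\subseteq B+O(1)(B-B)$. Also, $B$ contains $\Omega\cap(c_j+r\mathbb B)$, and hence a copy of $\Omega$ scaled by $r/\operatorname{diam}(\Omega)$. So $r\mathbb B\subseteq O(1)(B-B)$, and
$$V_i+r\mathbb B\subseteq B+O(1)(B-B). \tag{5}$$

It remains to show that many of these thickened cells are comparable with $B$ in volume. Put $E_i=D_t(c_i)$, which contains $\kappa(V_i-c_i)$. By the Brunn–Minkowski inequality, two symmetric bodies overlap most when their centers coincide. Therefore
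$$|E_i|\,|r\mathbb B|=\int_{E_i+r\mathbb B}|E_i\cap(x+r\mathbb B)|\,dx\le|E_i+r\mathbb B|\,|E_i\cap r\mathbb B| .$$
The sets $c_i+(E_i\cap r\mathbb B)$ have disjoint interiors and lie in $c_j+2r\mathbb B$. It follows that
$$\sum_{i\in I}\frac{|E_i|}{|E_i+r\mathbb B|}\le2^d .$$

Indices with $|E_i+r\mathbb B|<\epsilon|B|$ thus contribute at most $2^d\epsilon|B|$ to $\sum_{i\in I}|E_i|$. For a small constant $\epsilon$, the other indices contribute at least a constant times $|B|$. Let $Y$ be the union of $c_i+E_i/2$ over these other indices. For $y\in c_i+E_i/2$ we have $E_i/2\subseteq D_t(y)\subseteq V_i-y$. Together with (5), this proves (ii).

**The domain is $V_i^{t-1}$.** Let $z+E$ be a John ellipsoid of $B$. The points of $z+E/2$ are deep. If $\mathrm{Bad}_t$ covers volume at least $\frac128^{-d}|E|$ of this set, then (i) holds.

Otherwise $z+E/4\subseteq V_i^t$. If not, the halfspace argument would show that volume $\frac124^{-d}|E|$ of $z+E/2$ changes owner. Put $Y=(z+E/8)\setminus\mathrm{Bad}_t$. Then $|Y|\ge\frac128^{-d}|E|$, and $D_t(y)\supseteq E/8$ for $y\in Y$.

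Take $y\in Y$ and $w\in(1-\eta)D_t(y)\subseteq D_{t-1}(y)$. Both points $y\pm w$ lie in $V_i^{t-1}\cap V_i^t$, where $e_j$ is affine. With $h_0$ the minimum of $e_j$ on the domain,
$$e_j(y+w)-h_0\le2\big(e_j(y)-h_0\big)\le2(h-h_0).$$
By (4), property (ii) holds with $r=0$. ∎

**Lemma 13.** *The distinct tiles used during an epoch have total volume $\lesssim1$.*

*Proof.* An epoch has at most $N$ iterations, and $\sum_t(R_t+k)\le3N$ over it. Include the preceding iteration, if there is one, and renumber these times from 0. By (2) and (3),
$$\sum_t\Delta_t\lesssim1,\qquad\sum_t|\mathrm{Bad}_t|\lesssim1 .$$

For $t>0$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Call $t$ *fresh for $y$* if $t=0$ or $y\in U_{\pi(t),t}$. Let $f(y)$ count these times. Each time lies in at most $L+1$ of the intervals $(\pi(t),t]$, so Lemma 9 gives
$$\int_\Omega f(y)\,dy\lesssim1 .$$
From any $t$, at most $L+1$ applications of $\pi$ lead to a first fresh time $s$. Since $(1-\eta)^{L+1}\ge1/2$,
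$$\tfrac12D_s(y)\subseteq D_t(y)\subseteq2D_s(y). \tag{6}$$

For each distinct tile $Q$, choose a region $Z$ that uses it, say at level $a$. We attach to $Q$ a set $Y_Q\subseteq\Omega$ with $|Q|\lesssim|Y_Q|$.

- If $Z$ came from Shrink, apply Lemma 12 to its section. Give $Q$ the resulting set and the corresponding type, (i) or (ii).
- If $Z$ came from Refine with seed $p$ at time $t$, put $Y_Q=p+D_t(p)/2$. Give $Q$ type (ii), with $r=0$. For $y\in Y_Q$, Lemmas 1(a) and 6 show that $y+D_t(y)\subseteq Z$ and $|D_t(y)|\approx v_a$.

We now bound the number of sets $Y_Q$ that contain a given point $y$.

*Type (i).* Fix a time $t$ with $y\in\mathrm{Bad}_t$, a level $a$, and one of the at most two domains containing $y$. By Lemma 11, the sections concerned lie in one convex body $B^*$ of volume $\lesssim v_a$. By the definition of Shrink and (1), their tiles lie in $B^*+L^{O(1)}(B^*-B^*)$. Lemma 4(b) allows $\lesssim1$ such tiles.

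*Type (ii).* Both $Q$ and $y+D_t(y)+r\mathbb B$ lie in $Z+O(1)(Z-Z)$, and all three sets have volume $\approx v_a$. By Lemma 1(b) and (6), some time $s$ that is fresh for $y$ satisfies
$$Q\subseteq y+L^{O(1)}\big(D_s(y)+r\mathbb B\big),\qquad|D_s(y)+r\mathbb B|\lesssim v_a .$$
Fix $s$ and $a$, and take the largest $r$ that occurs. All the tiles concerned then lie in one convex body of volume $\lesssim v_a$. Again Lemma 4(b) allows $\lesssim1$ of them.

Summing over the levels,
$$\sum_Q|Q|\lesssim\sum_Q|Y_Q|\lesssim\sum_t|\mathrm{Bad}_t|+\int_\Omega f(y)\,dy\lesssim1 .\qquad∎$$

*Proof of Theorem 2.* Note that $k\le G_t\le N$. Apart from scans and the filling of tiles, each use of a region costs $\lesssim1$. By Lemma 7 and the interruption rule, this work in ByCells is $\lesssim G_t$ for $t\ge1$, and $\lesssim N=R_0$ for $t=0$.

The corresponding work in ByPairs is $\lesssim k^2$. That procedure runs only after ByCells has created more than $k^2$ regions, in which case Lemma 7 gives $k^2\lesssim G_t$.

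Scans cost $\lesssim R_t+k$, by Lemma 8 and (2). Updating owners, sums and centroids costs $O(k)$, plus $O(1)$ per claim.

By Lemma 13, filling tiles costs $\lesssim N$ per epoch. The first $T$ iterations meet at most $1+\sum_{t<T}(R_t+k)/N$ epochs. Since $R_0=N$, all the filling costs $\lesssim\sum_{t<T}(R_t+k)$.

Adding these costs proves the total bound. Each of them is $\lesssim N$ in any one iteration. ∎

*Proof of Theorem 3.* Every tile has volume $\gtrsim1/N$, so by (S1) its dictionary entry takes space $\lesssim N|Q|$. By Lemma 13, the cache takes space $\lesssim N$. An iteration creates $\lesssim N$ regions, each of size $\lesssim1$. The points, labels and centroids take $O(N)$ space. ∎
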